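\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Minimax Rates for Linear Independence Testing\\ Given a High-Dimensional Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramdas, Isenberg, Singh and Wasserman showed that detecting correlation between $X\in\R^p$ and $Y\in\R^q$ requires on the order of $\sqrt{pq}/\|\Sigma_{XY}\|_F^2$ samples. We determine how far this bound rises when the correlation must be detected given a third vector $Z\in\R^r$. The data are Gaussian, the covariance of $Z$ is known, and nothing is assumed sparse. For all $n,p,q,r$, the smallest value of $\|\Sigma_{XY|Z}\|_F^2$ detectable from $n$ samples is of order
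\[
\min\Big\{p,\ q,\ \frac{\sqrt{pq}}{n}+r\min\Big(1,\frac{\sqrt{pq}}{n^2}\Big)\Big\}.
\]
When $p=q=r=d$ and $\|\Sigma_{XY|Z}\|_F^2\ge\theta d$, the sample complexity has two jumps, which we locate exactly. It is of order $d^{1/2}$ for $\theta\le 1/4$, of order $d^{1/3}$ for $1/4<\theta\le 9/16$, and bounded for $\theta>9/16$.
\end{abstract}

\section{Introduction}

Two groups of measurements may be correlated only because both respond to a third. Ruling this out is the conditional version of linear independence testing:
\begin{quote}
We observe $n$ independent copies of a Gaussian vector $(X,Y,Z)\in\R^{p+q+r}$ and know the distribution of $Z$. Decide whether the partial cross-covariance $\Sigma_{XY|Z}$ vanishes, that is, whether $X\perp Y\mid Z$.
\end{quote}
In the following examples $r$ can be far larger than $n$, although the distribution of $Z$ is well understood.
\begin{itemize}
\item (Genetics) Are two sets of traits correlated given the genotype, whose covariance is available from a reference panel?
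\item (Neuroscience) Are two brain regions correlated given a stimulus drawn at random by the experimenter?
\end{itemize}

For $r=0$, Ramdas, Isenberg, Singh and Wasserman \cite{RISW} proved that $n\gtrsim\sqrt{pq}/\|\Sigma_{XY}\|_F^2$ is necessary when $p+q=O(n)$. Han and Shen \cite{HS} extended this to $\sqrt{pq}=O(n)$ and showed that distance correlation attains it for well-conditioned covariances. So the order of the bound cannot be improved in that setting. The introduction of \cite{RISW} names conditional independence as a more complicated problem lying beyond it. We find exactly how much the bound can be strengthened there. Informally:
\begin{quote}
To detect $\|\Sigma_{XY|Z}\|_F^2\ge s$, where $s$ is below a small multiple of $\min(p,q,r)$, it is necessary and sufficient that
\[
n\ \gtrsim\ \frac{\sqrt{pq}}{s}+\sqrt[4]{pq}\,\sqrt{\frac rs}.
\]
The second term disappears once $s$ exceeds a large multiple of $r$.
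\end{quote}
The second term disappears in two steps. Take $p=q=r=d$ and $s=\theta d$, where the unconditional problem needs only $O(1)$ samples. The conditional problem needs order $d^{1/2}$, $d^{1/3}$ or $1$ samples, with jumps at $\theta=1/4$ and $\theta=9/16$.

The closest results with $r>n$ concern scalar responses. If $p=q=1$, then $\Sigma_{XY|Z}$ is by polarization a difference of two residual variances. With known design covariance, the rate $\sqrt{n+r}/n$ for estimating a residual variance is studied in \cite{Dicker,VG,KVlearn}. Related moment estimators, including some for several responses, appear in \cite{CLM,TRB}, and our tests are of the same type. Kong and Valiant \cite{KVspec} showed that order $d^{1-2/k}$ samples suffice to estimate the $k$th spectral moment of a covariance matrix, and our exponents are the cases $k=2,3,4$. Eldan \cite{Eldan} showed that conditional independence cannot be tested with $n\ll r$ if nothing is known about the covariance. To our knowledge, the lower bound for growing $p,q,r$ and the two thresholds are new.

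\paragraph{Paper Outline.} Section \ref{sec:def} sets up the problem. Section \ref{sec:main} proves the lower bounds, and Section \ref{sec:tight} gives tests that match them. Section \ref{sec:conc} lists some remaining questions.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle M,N\rangle=\tr(M^TN)$, $\|\cdot\|_F$ for the Frobenius norm and $\TV$ for total variation distance. The data matrices $\bX,\bY,\bZ$ have one row per sample. The letter $K$ denotes absolute constants that may change from line to line. A prime on a random object denotes an independent copy.

\section{Problem Definition}\label{sec:def}

Let $(X,Y,Z)\sim\N(0,\Sigma)$ with $r\ge0$ and, without loss of generality, $p\ge q\ge1$. Since $\Sigma_Z$ is known, we may whiten $Z$. The covariances of $X$ and $Y$ are unknown, and we only fix their scale:
\[
\Theta=\{\Sigma\succeq0:\ \Sigma_Z=I_r,\ \Sigma_X\preceq I_p,\ \Sigma_Y\preceq I_q\}.
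\]
Put $A=\Sigma_{XZ}$, $B=\Sigma_{ZY}$, $C=\Sigma_{XY}$ and
\[
\Delta=\Sigma_{XY|Z}=C-AB .
\]
On $\Theta$ all four matrices have operator norm at most $1$, so $\|\Delta\|_F^2\le q$. We test
\[
H_0:\Sigma\in\Theta_0=\{\Sigma\in\Theta:\Delta=0\}
\quad\text{vs.}\quad
H_1:\Sigma\in\Theta(s)=\{\Sigma\in\Theta:\|\Delta\|_F^2\ge s\}.
\]
Fix $0<\alpha<\beta<1$. A test $\eta$ maps $n$ samples to a rejection probability. We say that it \emph{detects} $s$ if $\E_\Sigma\eta\le\alpha$ on $\Theta_0$ and $\E_\Sigma\eta\ge\beta$ on $\Theta(s)$. The power requirement is vacuous for $s>q$.

\begin{remark}
Knowing the law of $Z$ is much weaker than knowing the joint law of $(X,Z)$. If $A$ were known, we could test $X-AZ$ against $Y$, which is the unconditional problem. Remark \ref{rem:unlabeled} shows that $O(n+r)$ extra draws of $Z$ alone can replace knowledge of $\Sigma_Z$.
\end{remark}

\section{Main Theorems}\label{sec:main}

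Define
\[
\psi=\psi(n,p,q,r)=\min\Big\{q,\ \frac{\sqrt{pq}}{n}+r\min\Big(1,\frac{\sqrt{pq}}{n^2}\Big)\Big\}.
\]

\begin{theorem}\label{thm:lower}
There is a constant $c_0=c_0(\beta-\alpha)>0$ such that, for all $n\ge1$, $p\ge q\ge1$ and $r\ge0$, no test detects $c_0\psi$.
\end{theorem}

\begin{remark}
For $r=0$ this is the rate of \cite{RISW}, with no restriction on the dimensions. In general, apart from the caps at $q$ and $r$, conditioning replaces $n$ by the effective sample size $n^2/(n+r)$, which may be smaller than one.
\end{remark}

The first two steps of the proof use the second moment method, as in \cite{CM,RISW}. They compare the alternative with a null in which $X$ is independent of $(Y,Z)$. When $n<\sqrt{qr}$ this comparison can fail, because the correlation between $X$ and $Z$ gives the alternative away. The third step therefore plants detectable correlations under both hypotheses. It passes from one to the other a block at a time, as in Lindeberg's replacement argument.

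\begin{proof}
Let $P_0$ and $P_1$ be mixtures of the $n$-sample laws over $\Theta_0$ and $\Theta(s)$. A test of level $\alpha$ has worst-case power at most $\alpha+\TV(P_0,P_1)$. Also $\psi\le\psi_1+\psi_2$, where
\[
\psi_1=\min\{q,\sqrt{pq}/n\},\qquad \psi_2=\min\{q,\ r,\ r\sqrt{pq}/n^2\}.
\]
So it suffices to construct, for each $j\in\{1,2\}$, mixtures with $\TV(P_0,P_1)<\beta-\alpha$ and with $s$ a constant multiple of $\psi_j$. If $r\le n$ then $\psi_2\le\psi_1$, so for $j=2$ we may assume $n<r$.

We use the following family of laws twice. Let $k=\lceil q/2\rceil$ and $a,b\in[-\frac14,\frac14]^n$. Draw $U$ uniformly among $p\times k$ matrices with orthonormal columns. Then draw $n$ independent vectors in $\R^{p+k}$, the $i$th from $\N(0,I+D_i)$, where
\[
D_i=\begin{pmatrix}a_iUU^T&b_iU\\ b_iU^T&0\end{pmatrix}.
\]
Call the resulting mixture $Q_{a,b}$. Proposition \ref{prop:weighted} below shows that
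\begin{equation}\label{eq:weighted}
\TV(Q_{a,b},Q_{0,0})\le5\Big(\frac{q\|b\|^4+q^2\|a\|^2}{p}\Big)^{1/2}.
\end{equation}
In Steps 1 and 2 we specify only $k$ coordinates of $Y$. The others are independent standard normals.

\medskip\noindent\emph{Step 1: the term $\psi_1$.}
Let $Z$ be independent of $(X,Y)$. Take $a=0$ and $b_i^2=c\min\{1,\sqrt{p/q}/n\}$ for all $i$, with $b_i>0$ and $c\le1/16$. Then $\|\Delta\|_F^2=kb_1^2\ge c\psi_1/2$. By \eqref{eq:weighted} the distance to the null law $Q_{0,0}$ is at most $5c$, which is below $\beta-\alpha$ for small $c$.

\medskip\noindent\emph{Step 2: the term $\psi_2$ when $\sqrt{qr}\le n<r$.}
Fix $L\ge1$ and $c\le1/(16L^4)$, and set $\rho^2=c\min\{1,\sqrt{p/q}\;r/n^2\}$. Draw $U$ as above and, independently, an $r\times k$ matrix $G$ with i.i.d.\ $\N(0,1/r)$ entries. Given $U$ and $G$, generate each sample from independent standard normal vectors $Z\in\R^r$, $\xi\in\R^k$, $\zeta\in\R^p$ by
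\[
Y=\frac{G^TZ+\xi}{\sqrt2},\qquad W=\frac{G^TZ-\xi}{\sqrt2},\qquad
X=\rho\,UW+(I-\rho^2UU^T)^{1/2}\zeta .
\]
Then $\Delta=-\rho U/2$. The null is the same construction with $\rho=0$.

Condition on $\bZ$, which has the same law under both mixtures. Write the eigenvalues of $\bZ\bZ^T/r$ as $1+2\delta_i$, so that $\delta_i\ge-1/2$, and express the data in the corresponding eigenbasis of $\R^n$. After averaging over $G$, the rows of $\bZ G$ are independent with laws $\N(0,(1+2\delta_i)I_k)$. Hence the rows $(W_i,Y_i)$ are independent and Gaussian, with
\[
\Cov(W_i)=\Cov(Y_i)=(1+\delta_i)I_k,\qquad \Cov(W_i,Y_i)=\delta_iI_k .
\]
So the vectors $(X_i,Y_i/\sqrt{1+\delta_i})$ have joint law $Q_{0,0}$ under the null and $Q_{a,b}$ under the alternative, where
\[
a_i=\rho^2\delta_i,\qquad b_i=\rho\,\delta_i/\sqrt{1+\delta_i}.
\]
We have $\E\|\bZ\|\le\sqrt n+\sqrt r\le2\sqrt r$ and $\E\|\delta\|^2=n(n+1)/(4r)$. By Markov's inequality, outside an event of probability at most $3/L$,
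\[
\max_i|\delta_i|\le L^2/2\qquad\text{and}\qquad\|\delta\|^2\le Ln^2/r .
\]
In that case $|a_i|,|b_i|\le1/4$. Using $q\le n^2/r$, we also get
\[
\frac{q\|b\|^4+q^2\|a\|^2}{p}\le(4L^2+L)\,\rho^4\,\frac{n^4q}{r^2p}\le5L^2c^2 .
\]
By \eqref{eq:weighted}, the two mixtures are within $3/L+12Lc$ of each other.

It remains to place the priors in $\Theta$. Since $k\le q<r$, we have $\E\|G\|\le2$. Conditioning on $\|G\|\le L$ therefore moves each mixture by at most $2/L$. On this event $\Sigma_X,\Sigma_Y\preceq L^2I$, so we divide $X$ and $Y$ by $L$. The resulting mixtures satisfy
\[
\TV(P_0,P_1)\le\frac7L+12Lc,\qquad \|\Delta\|_F^2=\frac{k\rho^2}{4L^4}\ge\frac{c\,\psi_2}{8L^4}.
\]
Choose $L$ large and then $c$ small.

\medskip\noindent\emph{Step 3: the term $\psi_2$ when $n<\min\{r,\sqrt{qr}\}$.}
A \emph{block} is a centered Gaussian vector $(x,y,z_1,z_2)$ with unit variances. Its only nonzero correlations are
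\[
\text{type 0: }\ \Cov(x,z_1)=\Cov(y,z_2)=\rho,\qquad
\text{type 1: }\ \Cov(x,z_1)=\Cov(y,z_1)=\rho .
\]
The partial covariance of $x$ and $y$ given $(z_1,z_2)$ is $0$ for type 0 and $-\rho^2$ for type 1.

To \emph{plant} some independent blocks, let each supply one coordinate of $X$, one of $Y$ and two of $Z$. Fill the other coordinates with independent standard normals. Then multiply $X$, $Y$ and $Z$ by three independent Haar orthogonal matrices, which are shared by all $n$ samples. Let $R_\tau$ be the law of the data when a single block of type $\tau$ is planted. Proposition \ref{prop:block} below shows that
\begin{equation}\label{eq:block}
\TV(R_0,R_1)\le K\frac{\rho^4n^2}{r\sqrt{pq}}
\qquad\text{if }\ \rho^2\le\frac1{16}\ \text{ and }\ n\rho^2\le\frac{\sqrt{qr}}{32}.
\end{equation}

In the present regime $\psi_2\ge1$, so $\ell=\lceil\psi_2/4\rceil$ satisfies $\ell\le\psi_2$. Fix $\rho^2\le1/64$. Let $P^{(j)}$ be the law obtained by planting $j$ blocks of type 1 and $\ell-j$ blocks of type 0. Then $P^{(0)}$ is a mixture over $\Theta_0$, and $P^{(\ell)}$ is a mixture over $\Theta(\ell\rho^4)$.

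Removing $\ell-1$ blocks leaves the dimensions
\[
\tilde p=p-\ell+1\ge p/2,\qquad \tilde q=q-\ell+1\ge q/2,\qquad \tilde r=r-2\ell+2>r/2\ge1 .
\]
The laws $P^{(j)}$ and $P^{(j+1)}$ arise from $R_0$ and $R_1$ in these dimensions through the same Markov kernel: append the $\ell-1$ common blocks and apply fresh Haar rotations. Since $n\le\sqrt{qr}\le2\sqrt{\tilde q\tilde r}$, the bound \eqref{eq:block} applies. Summing over $j$ gives
\[
\TV(P^{(0)},P^{(\ell)})\le K\ell\,\frac{\rho^4n^2}{r\sqrt{pq}}\le K\rho^4 .
\]
This is below $\beta-\alpha$ for a small constant $\rho$, while $\ell\rho^4\ge\rho^4\psi_2/4$.
\end{proof}

We now prove the two deferred estimates. Both rest on two standard facts. First, let $D,\tilde D$ be symmetric with norm less than $1$, and let $\lambda_D$ be the density of $\N(0,I+D)$ relative to $\N(0,I)$. Gaussian integration gives
\begin{equation}\label{eq:det}
\E_{\N(0,I)}[\lambda_D\lambda_{\tilde D}]=\det(I-D\tilde D)^{-1/2}.
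\end{equation}
Second, let $u$ be uniform on the unit sphere of an $m$-dimensional subspace. For any vector $g$ and any $0\preceq\Gamma\preceq(m/8)I$,
\begin{equation}\label{eq:sphere}
\E\exp(g^Tu+u^T\Gamma u)\le\exp\Big(\frac{2\|g\|^2+4\tr\Gamma}{m}\Big).
\end{equation}
To see this, restrict $g$ and $\Gamma$ to the subspace and write $u=\gamma/\|\gamma\|$ with $\gamma$ standard normal. Then $u=\E[\sqrt v\,\gamma\mid u]$, where $v=(\E\|\gamma\|)^{-2}\le2/m$. By Jensen's inequality the left side is at most
$\det(I-2v\Gamma)^{-1/2}\exp\{\frac v2g^T(I-2v\Gamma)^{-1}g\}$. Since $2v\Gamma\preceq I/2$, this is at most $\exp(2v\tr\Gamma+v\|g\|^2)$.

\begin{proposition}\label{prop:weighted}
Inequality \eqref{eq:weighted} holds for all $p\ge q\ge1$ and $a,b\in[-\frac14,\frac14]^n$.
\end{proposition}

\begin{proof}
Let $\epsilon=(q\|b\|^4+q^2\|a\|^2)/p$. We may assume $\epsilon\le1/20$, since otherwise the bound exceeds $1$. By \eqref{eq:det}, the chi-square divergence of $Q_{a,b}$ from $Q_{0,0}$ satisfies
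\[
1+\chi^2=\E\prod_i\det(I-D_iD_i')^{-1/2}.
\]
Put $H=U^TU'$ and $F_i=(I-b_i^2H)^{-1}H$. Sylvester's identity, followed by the Schur complement of the lower right block, gives
\begin{align*}
\det(I-D_iD_i')
&=\det\begin{pmatrix}I-a_i^2HH^T-b_i^2H^T&-a_ib_iH\\-a_ib_iHH^T&I-b_i^2H\end{pmatrix}\\
&=\det(I-b_i^2H)^2\,\det(I-a_i^2F_iF_i^T).
\end{align*}
As $\|F_i\|\le\frac{16}{15}$ and $\|F_i\|_F\le\frac{16}{15}\|H\|_F$, we have $\det(I-a_i^2F_iF_i^T)^{-1/2}\le\exp(a_i^2\|H\|_F^2)$.

Let $u_j,u_j'$ be the columns of $U,U'$. Then $\|H\|_F^2=\sum_j\|U^Tu_j'\|^2$. Applying the rank-one update formula $k$ times to $\det(I_p-b_i^2\sum_ju_j'u_j^T)$ yields
\[
\det(I-b_i^2H)=\prod_{j=1}^k(1-g_{ij}^Tu_j'),\qquad
g_{ij}=b_i^2\Big(I_p-b_i^2\sum_{l<j}u_lu_l'^T\Big)^{-1}u_j ,
\]
where $\|g_{ij}\|\le\frac{16}{15}b_i^2$. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$,
\[
1+\chi^2\le\E\prod_{j=1}^k\exp\big(g_j^Tu_j'+u_j'^T\Gamma_ju_j'\big),
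\]
where $g_j=\sum_ig_{ij}$ and $\Gamma_j=\sum_ig_{ij}g_{ij}^T+\|a\|^2UU^T$.

Both $g_j$ and $\Gamma_j$ are determined by $U,u_1',\dots,u_{j-1}'$. Given these, $u_j'$ is uniform on the unit sphere of a subspace of dimension $p-j+1\ge p/2$. Each of $\|g_j\|^2$ and $\sum_i\|g_{ij}\|^2$ is at most $1.14\|b\|^4$. In particular $\|\Gamma_j\|\le1.14\,\epsilon p\le p/16$. Applying \eqref{eq:sphere} for $j=k,\dots,1$ gives
\[
1+\chi^2\le\exp\Big(\frac{14k\|b\|^4+8k^2\|a\|^2}{p}\Big)\le e^{14\epsilon}\le1+21\epsilon .
\]
The claim follows from $\TV\le\frac12\sqrt{\chi^2}$.
\end{proof}

\begin{proposition}\label{prop:block}
Inequality \eqref{eq:block} holds for all $n\ge1$, $p\ge q\ge1$ and $r\ge2$.
\end{proposition}

\begin{proof}
Given the rotations, $(X,Y)$ and $Z$ are each standard normal, with cross-covariance
\[
M=\rho\begin{pmatrix}uf^T\\ vg^T\end{pmatrix},\qquad
(f,g)=\begin{cases}(o_1,o_2)&\text{for type }0,\\(o_1,o_1)&\text{for type }1.\end{cases}
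\]
Here $u\in\R^p$ and $v\in\R^q$ are uniform unit vectors, $(o_1,o_2)$ is a uniform orthonormal pair in $\R^r$, and the three are independent. Let $L_\tau$ be the density of $R_\tau$ relative to the law under which all entries are i.i.d.\ $\N(0,1)$, and let $\E_*$ denote expectation under that law.

Draw $M$ of type $\tau$ and, independently, $M'$ of type $\sigma$. Put $x=\rho^2u^Tu'$ and $y=\rho^2v^Tv'$. By \eqref{eq:det}, $\E_*L_\tau L_\sigma=\E\,\Phi(x,y)^{-n}$, where
\[
\Phi(x,y)=\det(I-M^TM')=(1-x\,f^Tf')(1-y\,g^Tg')-xy\,(f^Tg')(g^Tf').
\]
Let $F_{\tau\sigma}(x,y)$ be the average of $\Phi(x,y)^{-n}$ over the two orthonormal pairs, and let $F=F_{11}-2F_{10}+F_{00}$. Then
\[
4\TV(R_0,R_1)^2\le\E_*(L_1-L_0)^2=\E F(x,y).
\]

For either type, each of $f$ and $g$ is a uniform unit vector. So $F_{\tau\sigma}(x,0)$ and $F_{\tau\sigma}(0,y)$ do not depend on $(\tau,\sigma)$, and $F$ vanishes on both axes. As $x$ and $y$ are independent and symmetric, we may replace $F$ by the average $\bar F$ of the four functions $F(\pm x,\pm y)$. This is even in each variable and vanishes on both axes. Taylor's theorem in each variable gives
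\begin{equation}\label{eq:taylor}
|\bar F(x,y)|\le\frac{x^2y^2}{4}\sup_{|t_1|\le|x|,\,|t_2|\le|y|}|\partial_1^2\partial_2^2F(t_1,t_2)|.
\end{equation}

Let $\omega=\max_{i,j\le2}|o_i^To_j'|\le1$. For complex $t_1,t_2$ with $\omega|t_1|,\omega|t_2|\le1/8$, we have $|\Phi(t_1,t_2)-1|\le\frac98\omega(|t_1|+|t_2|)\le\frac9{32}$, and therefore
\[
|\Phi(t_1,t_2)^{-n}|\le e^{2n\omega(|t_1|+|t_2|)}.
\]
Since $|x|,|y|\le1/16$, this bound holds on the polydisc of radius $1/(16n\omega)$ around every point in the supremum in \eqref{eq:taylor}. At such a point, Cauchy's estimate gives $|\partial_1^2\partial_2^2\Phi^{-n}|\le Kn^4\omega^4e^{2n\omega(|x|+|y|)}$. Hence
\[
\E_*(L_1-L_0)^2\le Kn^4\,\E\big[x^2y^2\omega^4e^{2n\omega(|x|+|y|)}\big].
\]
Write $|x|=\rho^2\xi_1/\sqrt p$, $|y|=\rho^2\xi_2/\sqrt q$ and $\omega=\xi_3/\sqrt r$. The $\xi_i$ are independent, and $\E e^{\xi_i^2/8}\le4e^{1/2}$ by \eqref{eq:sphere}. Since $n\rho^2\le\sqrt{qr}/32$ and $q\le p$,
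\[
2n\omega(|x|+|y|)\le\frac{\xi_3(\xi_1+\xi_2)}{16}\le\frac{\xi_1^2+\xi_2^2+\xi_3^2}{16}.
\]
We conclude that $\E_*(L_1-L_0)^2\le K\rho^8n^4/(pqr^2)$.
\end{proof}

Now let $p=q=r=d$ and $s=\theta d$. For small $\theta$, Theorem \ref{thm:lower} shows that order $\sqrt d$ samples are needed. For larger $\theta$ it says nothing, because the constants matter. The next theorem gives two explicit examples, which Section \ref{sec:equal} shows to be extremal.

\begin{theorem}\label{thm:examples}
Let $p=q=r=d\to\infty$. The following hold for all large $d$, even if $\Sigma_X=\Sigma_Y=I_d$ is known.
\begin{itemize}
\item[(a)] If $n=o(d^{1/3})$, no test detects $9d/16$.
\item[(b)] If $n=o(d^{1/2})$, no test detects $d/4$.
\end{itemize}
\end{theorem}

\begin{remark}
Up to unknown rotations of each vector, the alternatives are $X+Y+Z=0$ in (a), and $Z=(X+Y)/\sqrt2$ with $X\perp Y$ in (b). Their covariance matrices are singular, but this matters only at the endpoints $9/16$ and $1/4$. Mixing a little independent noise into $X$ and $Y$ makes $\Sigma$ nonsingular, multiplies $\Delta$ by a factor close to $1$, and cannot increase total variation.
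\end{remark}

The proof uses two published results. A GOE matrix is symmetric, with independent $\N(0,1)$ entries above the diagonal and independent $\N(0,2)$ entries on it.
\begin{itemize}
\item[(W)] \cite{BDER,JL} Let $N$ be an $n\times m$ standard normal matrix and $G$ an $n\times n$ GOE matrix. If $n^3/m\to0$, the total variation distance between $NN^T$ and $mI+\sqrt m\,G$ tends to $0$.
\item[(H)] \cite{Jiang} Let $O$ be an $m\times m$ Haar orthogonal matrix. If $n^2/m\to0$, the total variation distance between the upper left $n\times n$ block of $\sqrt m\,O$ and a standard normal matrix tends to $0$.
\end{itemize}

\begin{proof}
In each part we fix one null and one alternative covariance, and rotate $X,Y,Z$ by independent Haar matrices. This preserves $\|\Delta\|_F$ and the marginals. For Haar $O$, the law of $\bX O$ given $\bX$ depends only on $\bX\bX^T$. As in \cite{Eldan}, it therefore suffices to compare Gram matrices. We show that the two laws of $(\bX\bX^T,\bY\bY^T,\bZ\bZ^T)$ are at distance $o(1)$.

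\medskip\noindent(a) Under the alternative, let the triples $(X_j,Y_j,Z_j)$, $j\le d$, be independent, with unit variances and all correlations equal to $-1/2$. Then $\Delta=-\frac34I$ and $\|\Delta\|_F^2=9d/16$. Let $e_1,e_2,e_3\in\R^2$ be unit vectors at angles of $120^\circ$, and let $N$ be a $2n\times d$ standard normal matrix. The three data matrices can be written as $(e_l^T\otimes I_n)N$ for $l=1,2,3$. By (W), their Gram matrices are jointly within $o(1)$ of
\[
dI+\sqrt d\,(e_l^T\otimes I_n)\,G\,(e_l\otimes I_n),\qquad l=1,2,3,
\]
where $G$ is a $2n\times2n$ GOE matrix. The three matrices $(e_l^T\otimes I_n)G(e_l\otimes I_n)$ are jointly Gaussian, and each is GOE. Entries in different positions on or above the diagonal are independent. Entries in the same position have correlation $(-1/2)^2=1/4$.

Under the null, let $X_j=Y_j=Z_j$ be a standard normal for $j\le m=\lfloor d/4\rfloor$, and let all other coordinates be independent standard normals. Then $A=B=C$ is a projection, so $\Delta=0$. By (W), the Gram matrices are jointly within $o(1)$ of
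\[
dI+\sqrt m\,G_0+\sqrt{d-m}\,G_l,\qquad l=1,2,3,
\]
with independent GOE matrices $G_0,\dots,G_3$.

Both Gaussian approximations consist of $n(n+1)/2$ independent triples with the same means and variances. The correlations within a triple are $1/4$ and $m/d=1/4+O(1/d)$ respectively. The Kullback--Leibler divergence is therefore $O(n^2/d^2)=o(1)$.

\medskip\noindent(b) Let $m=\lfloor d/2\rfloor$ and let $N_1,\dots,N_4$ be independent $n\times m$ standard normal matrices. Put $\bX=(N_1,N_2)$, $\bY=(N_3,N_4)$ and
\[
\sqrt2\,\bZ=\begin{cases}(N_1+N_2,\ N_3+N_4)&\text{under the null},\\(N_1+N_4,\ N_3+N_2)&\text{under the alternative}.\end{cases}
\]
If $d$ is odd, append standard normal columns $x,y,z$ to $\bX,\bY,\bZ$. Under the null they are independent. Under the alternative $x\perp y$ and $z=(x+y)/\sqrt2$. If $d$ is even, read $x=y=z=0$ below. In both cases $C=0$. Under the null $AB=0$, and under the alternative $2AB$ is a permutation matrix, so $\|\Delta\|_F^2=d/4$.

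Let $S_l=N_lN_l^T$. The matrices $\bX\bX^T$ and $\bY\bY^T$ are functions of $V=(S_1,\dots,S_4,x,y)$, which has the same law under both hypotheses. Moreover $2\bZ\bZ^T=\sum_lS_l+J+J^T$, where $J$ equals
\[
J_0=N_1N_2^T+N_3N_4^T+zz^T\qquad\text{or}\qquad J_1=N_1N_4^T+N_3N_2^T+zz^T
\]
under the null or the alternative. It suffices to compare $(V,J_0)$ with $(V,J_1)$.

Write $N_l=S_l^{1/2}O_l$, where $O_l$ is uniform among matrices with orthonormal rows and is independent of $S_l$. Each of $J_0,J_1$ involves two products of the form $O_iO_j^T$. These are independent of each other and of $(V,z)$, and each is distributed as the block of $O$ in (H). At a cost of $o(1)$ we replace them by matrices with i.i.d.\ $\N(0,1/m)$ entries. Given $(V,z)$, the matrix $J_\tau$ is then Gaussian with mean $zz^T$ and covariance $\Lambda_\tau$, where
\[
\Lambda_0=\frac{S_1\otimes S_2+S_3\otimes S_4}{m},\qquad
\Lambda_1=\frac{S_1\otimes S_4+S_3\otimes S_2}{m}.
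\]
The difference factors as $\Lambda_0-\Lambda_1=(S_1-S_3)\otimes(S_2-S_4)/m$. Since $\E\|S_l-mI\|_F^2=mn(n+1)$, we get $\|\Lambda_0-\Lambda_1\|_F=O_P(n^2)$. Also $\|zz^T\|_F=O_P(n)$. With probability tending to one, every $S_l\succeq(m/2)I$, and then $\Lambda_0,\Lambda_1\succeq(m/2)I$. On this event, Pinsker's inequality gives, for $\tau=0,1$,
\[
\TV\big(\N(zz^T,\Lambda_\tau),\N(0,\Lambda_0)\big)
\le K\Big(\frac{\|zz^T\|_F}{\sqrt m}+\frac{\|\Lambda_0-\Lambda_1\|_F}{m}\Big)=o_P(1).
\]
By bounded convergence, both $(V,J_0)$ and $(V,J_1)$ are within $o(1)$ of the law in which $J\sim\N(0,\Lambda_0)$ given $V$.
\end{proof}

\section{Tightness of the lower bounds}\label{sec:tight}

All our tests use the same estimators. For $n\ge6$, form six disjoint batches of $m=\lfloor n/6\rfloor\ge n/12$ samples. Compute the empirical cross-covariances $\hat A_1,\hat A_2,\hat B_1,\hat B_2,\hat C_1,\hat C_2$, each from its own batch and without centering. Then $\hat\Delta_j=\hat C_j-\hat A_j\hat B_j$, $j=1,2$, are independent unbiased estimators of $\Delta$.

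For a random matrix $\hat M$, let $\nu(\hat M)=\sup_{\|N\|_F=1}\Var\langle N,\hat M\rangle$. Suppose $\hat M_1,\hat M_2$ are independent, with $t$ entries each and means $M_1,M_2$. Expanding around the means gives
\begin{equation}\label{eq:var}
\Var\langle\hat M_1,\hat M_2\rangle\le t\,\nu(\hat M_1)\nu(\hat M_2)+\nu(\hat M_1)\|M_2\|_F^2+\nu(\hat M_2)\|M_1\|_F^2 .
\end{equation}
By Isserlis' formula, $\Var(X^TNY)=\tr(N^T\Sigma_XN\Sigma_Y)+\tr(NC^TNC^T)\le2\|N\|_F^2$. Hence $\nu(\hat C_j)\le2/m$, and likewise for $\hat A_j$ and $\hat B_j$.

With $\tilde A=\hat A_j-A$ and $\tilde B=\hat B_j-B$, the error $\hat A_j\hat B_j-AB$ is the sum of the uncorrelated terms $\tilde AB$, $A\tilde B$ and $\tilde A\tilde B$. The first two have $\nu\le2/m$. For the third,
\[
\E\langle N,\tilde A\tilde B\rangle^2\le\frac2m\,\E\|N\tilde B^T\|_F^2\le\frac{4r}{m^2}\|N\|_F^2,
\]
where the last step applies $\nu(\tilde B)\le2/m$ to each entry of $N\tilde B^T$. Therefore
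\begin{equation}\label{eq:nu}
\nu(\hat\Delta_j)\le\nu_0:=\frac6m+\frac{4r}{m^2}.
\end{equation}

\subsection{Arbitrary Dimensions}

\begin{theorem}\label{thm:upper}
There is a constant $K_0=K_0(\alpha,\beta)$ such that, for all $n\ge1$, $p\ge q\ge1$ and $r\ge0$, some test detects $K_0\psi$.
\end{theorem}

\begin{proof}
If $\psi\ge q/6$, then $\Theta(7\psi)$ is empty. This covers the cases $n<6$ and $\psi=q$. Otherwise we use the following consequence of Chebyshev's inequality. If a statistic has mean $\mu\ge0$ and variance at most $4h(h+\mu)$, then rejecting above $(1+\sqrt{8/\alpha})h$ has probability at most $\alpha$ when $\mu\le h$. It has probability at least $\beta$ when $\mu/h$ exceeds a constant depending on $\alpha,\beta$.

The statistic $\langle\hat\Delta_1,\hat\Delta_2\rangle$ has mean $\|\Delta\|_F^2$. By \eqref{eq:var} and \eqref{eq:nu} it meets the variance condition with $h=\nu_0\sqrt{pq}$. So it detects a constant multiple of $\sqrt{pq}/n+r\sqrt{pq}/n^2$.

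The statistic $\langle\hat C_1,\hat C_2\rangle$ has mean $\|C\|_F^2$ and meets the variance condition with $h=\sqrt{pq}/m+r$. Since $\|AB\|_F^2\le r$, this mean is at most $r$ under the null and is always at least $\|\Delta\|_F^2/2-r$. So it detects a constant multiple of $\sqrt{pq}/n+r$. We use whichever test has the smaller bound.
\end{proof}

\begin{remark}\label{rem:unlabeled}
Theorems \ref{thm:lower} and \ref{thm:upper} still hold if $\Sigma_Z$ is an unknown invertible matrix and we receive $2w$ extra draws of $Z$ alone, where $w=2r+n$. The extra draws carry no information in the lower bound constructions. For the upper bound, split them into two groups of size $w$. Use $\hat C_j-\hat A_j\hat\Omega_j\hat B_j$, where $\hat\Omega_j=(w-r-1)(\sum ZZ^T)^{-1}$ is computed from group $j$. This estimator is invariant under invertible linear maps of $Z$, so we may analyze it with $\Sigma_Z=I$. The inverse Wishart moments give $\E\hat\Omega_j=I$ and, for symmetric $N$ and $n\ge6$,
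\[
\Var\langle N,\hat\Omega_j\rangle=\frac{2(\tr N)^2+2(w-r-1)\|N\|_F^2}{(w-r)(w-r-3)}\le\frac8w\|N\|_F^2 .
\]
For $p\times q$ matrices $N$ we have $\E\|\hat A_j^TN\hat B_j^T\|_F^2\le(1+2r/m)^2\|N\|_F^2$. So \eqref{eq:nu} increases by at most $8(1+2r/m)^2/w\le K\nu_0$.
\end{remark}

\subsection{Equal Dimensions}\label{sec:equal}

For $p=q=r=d$, let $n^*(d,\theta)$ be the least $n$ for which some test detects $\theta d$.

\begin{theorem}\label{thm:stairs}
For fixed $\theta$ and $d\to\infty$, with constants depending only on $\theta,\alpha,\beta$,
\[
n^*(d,\theta)\asymp\begin{cases}d^{1/2},&0<\theta\le1/4,\\ d^{1/3},&1/4<\theta\le9/16,\\ 1,&9/16<\theta\le1.\end{cases}
\]
\end{theorem}

The quantity $\|\Delta\|_F^2$ has degree four in $(A,B,C)$. The jumps occur where $\Sigma\succeq0$ allows a cubic, and then a quadratic, to separate the hypotheses.

\begin{proof}
The lower bounds follow from Theorem \ref{thm:examples}, applied along any subsequence on which $n^*/d^{1/2}$ or $n^*/d^{1/3}$ tends to $0$. The upper bound $d^{1/2}$ follows from Theorem \ref{thm:upper}. For the other two we use the inequalities
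\begin{align}
\langle C,\Delta\rangle&\ge\|\Delta\|_F^2-\tfrac14d,\label{eq:cubic}\\
\|C\|_F^2-\tfrac12\|A\|_F^2-\tfrac12\|B\|_F^2&\ge2\big(\|\Delta\|_F^2-\tfrac9{16}d\big),\label{eq:quadratic}
\end{align}
which are proved in Proposition \ref{prop:ineq}.

Let $\theta>1/4$. The statistic $\langle\hat C_1,\hat\Delta_2\rangle$ has mean $0$ under the null. By \eqref{eq:cubic} its mean is at least $(\theta-\frac14)d$ under the alternative. By \eqref{eq:var} and \eqref{eq:nu} its variance is at most $Kd^2(1/m+d/m^3)$. By Chebyshev's inequality, it suffices to take $m$ equal to a large multiple of $d^{1/3}$.

Let $\theta>9/16$. The statistic
\[
\langle\hat C_1,\hat C_2\rangle-\tfrac12\langle\hat A_1,\hat A_2\rangle-\tfrac12\langle\hat B_1,\hat B_2\rangle
\]
has the left side of \eqref{eq:quadratic} as its mean. Under the null this is at most $0$, because $\|AB\|_F\le\min(\|A\|_F,\|B\|_F)$. Under the alternative it is at least $2(\theta-\frac9{16})d$. The variance is at most $Kd^2/m$, so a large constant $m$ suffices.
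\end{proof}

\begin{proposition}\label{prop:ineq}
If $p=q=r=d$, then \eqref{eq:cubic} and \eqref{eq:quadratic} hold for every $\Sigma\in\Theta$.
\end{proposition}

\begin{proof}
The matrix
\[
\Gamma=\begin{pmatrix}I-AA^T&\Delta\\ \Delta^T&I-B^TB\end{pmatrix}
\]
dominates the conditional covariance of $(X,Y)$ given $Z$, so $\Gamma\succeq0$. Let $P=A^TA$ and $Q=BB^T$. The trace of $(A^T\ \ B)\,\Gamma\,(A^T\ \ B)^T$ is nonnegative, which says that
\begin{equation}\label{eq:first}
-2\langle AB,\Delta\rangle\le\tr(P-P^2)+\tr(Q-Q^2).
\end{equation}
The right side is at most $d/2$. Since $\langle C,\Delta\rangle=\|\Delta\|_F^2+\langle AB,\Delta\rangle$, this proves \eqref{eq:cubic}.

Next, with $J=\diag(I,-I)$, the inequality $\langle\Gamma,J\Gamma J\rangle\ge0$ says that
\begin{equation}\label{eq:second}
\|\Delta\|_F^2\le\tfrac12\tr\big[(I-P)^2+(I-Q)^2\big].
\end{equation}
Put $S=P+Q$. Expanding $C=\Delta+AB$ and then using \eqref{eq:first} and \eqref{eq:second},
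\begin{align*}
2\|\Delta\|_F^2-\|C\|_F^2+\tfrac12\tr S
&=\|\Delta\|_F^2-2\langle AB,\Delta\rangle-\tr(PQ)+\tfrac12\tr S\\
&\le\tr\big(I+\tfrac12S-\tfrac12S^2\big)\ \le\ \tfrac98d .
\end{align*}
As $\tr S=\|A\|_F^2+\|B\|_F^2$, this is \eqref{eq:quadratic}.
\end{proof}

\section{Conclusion}

Conditioning on a Gaussian vector with known covariance leaves the rate $\sqrt{pq}/n$ of \cite{RISW} unchanged as long as $r=O(n)$. For larger $r$ the rate is $\psi$, and for signals of order $d$ in equal dimensions the sample complexity jumps twice. We have not determined (a) whether Theorem \ref{thm:lower} holds in every regime when $\Sigma_X$ and $\Sigma_Y$ are also known, since Step 2 randomizes them, (b) how $n^*$ behaves when $\theta$ decreases to $1/4$ or $9/16$ as $d$ grows, or (c) where the jumps lie when $\Sigma_Z$ is only known to be well conditioned.

\end{document}
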